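\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def \pr {\mathbf{Pr}}
\def \E {\mathbf{E}}
\def \Var {\mathbf{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Avoiding Interruptions without Feedback -- A Two-Thirds Law for Streaming Stored Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a user must wait before playing a stored file when the sender gets no feedback. All codes are allowed, and the encoder knows the whole file in advance. Suppose that large packets arrive as a Poisson process of rate $R$ and are played at rate one. For $R=1$, a file of $T$ packets and any fixed interruption probability $\epsilon\in(0,1)$, the minimum waiting time is asymptotic to $(\frac23T^2\ln T)^{1/3}$, whereas order $\sqrt T$ suffices with feedback. We also find the sharp asymptotics as $R$ decreases to one. For each fixed $R>1$, we give a variational formula for the exponent of the interruption probability, for files whose length is superlinear and subexponential in the waiting time. This exponent is asymptotic to $\frac98(R-1)^2$, against $2(R-1)$ with feedback. Finally, every discrete memoryless channel of positive dispersion, used at capacity, requires a waiting time of exact order $(T^2\ln(T/\epsilon))^{1/3}$ when $\epsilon$ tends to zero subexponentially in $T$. The same holds for fixed $\epsilon$ if all transition probabilities are positive.
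\end{abstract}

\section{Introduction}

A user who streams a stored video wants playback to start soon and never to freeze. These two aspects of Quality of user Experience (QoE) conflict, since the data collected before playback is the protection against later fluctuations of the channel. ParandehGheibi, M\'edard, Shakkottai and Ozdaglar \cite{PMSO,PMOS} quantified the conflict for Poisson packet arrivals of rate $R$, unit playback rate and a file of $T$ packets. For a small interruption probability $\epsilon$, they found that the initial buffer must be of order $\sqrt{T\ln(1/\epsilon)}$ when $R=1$. For long files and $R>1$ it is $\ln(1/\epsilon)/\bar r(R)$, where $\bar r(R)\sim2(R-1)$ as $R\downarrow1$.

In their system, network coding removes the need to request individual packets. The receiver still tells the senders when to move to the next block, and this feedback is what makes every arrival useful. On a broadcast or one-way link it is not available. However, a sender of stored content can transmit data long before it is due, and can code across any parts of the file. We therefore ask: \emph{can coding over a file that is known in advance take the place of feedback, and if not, how much longer must the user wait?}

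We show that it cannot, and we compute the loss. For large packets, $R=1$ and fixed $\epsilon$, the optimal waiting time is asymptotic to $(\frac23T^2\ln T)^{1/3}$. For $R=1+\delta$ with $\delta\downarrow0$, and sufficiently long files, it is asymptotic to $\frac8{9\delta^2}\ln\frac1{\epsilon\delta}$. One formula covers both cases and the transition between them. The same orders of growth hold on every discrete memoryless channel (DMC) of positive dispersion, provided that $\epsilon\to0$ or that all transition probabilities are positive. These results assume that $\epsilon$ is bounded away from one and that $\ln(1/\epsilon)=o(T)$. For large packets and each fixed $R>1$, we also determine the optimal exponent of the interruption probability, when the file length is superlinear and subexponential in the waiting time.

The closest converse results concern \emph{live} sources, which reach the encoder gradually. Pinsker \cite{Pinsker} and Sahai \cite{Sahai} bound the delay exponent without feedback by the sphere-packing exponent on symmetric channels. Lee, Tan and Khisti \cite{LTK} obtain the corresponding sharp result near capacity. Their proofs use the fact that, given the earlier data, outputs produced before a bit reached the encoder say nothing about it. This is false for a stored file, and our exponent near capacity is in fact $9/4$ times the sphere-packing exponent. Joshi, Kochman and Wornell \cite{JKW} study the effect of feedback on throughput and on the gaps between in-order deliveries. For stored content, Tekin, Ho, Yao and Jaggi \cite{Tekin} treat worst-case erasure patterns, and Cocco, G\"und\"uz and Ibars \cite{Cocco} compare time-sharing schemes on fading channels with a bound in which the sender knows the channel. We know of no earlier converse for stored files that separates the order of the waiting time without feedback from its order with feedback.

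Our codes divide every packet among separately coded blocks, as in priority encoding transmission \cite{PET} and the intrasession codes of Leong and Ho \cite{LH}. The idea of tracking a conditional entropy while changing the erasure pattern from one message to the next also appears in \cite{PET,LH}. The main new ingredients are the optimal allocation in time, a matching perturbation of the channel that fades with age, and a form of Fano's inequality whose error term depends on the amount of buffered information.

\section{System Overview}

We first describe the mechanism informally. Without feedback, each block must be sent with a safety margin. The margin is usually wasted, so it drains the receiver's buffer. A block needs a smaller margin if it is spread over a longer time. However, the average time by which data precedes its deadline equals the buffer size $B$, so the buffer limits the spreading.

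Suppose that the lead times of the data in a block have density $\psi$ on $[0,\infty)$, with mean $B$. A failure probability $e^{-K}$ then calls for a relative margin of about $(2K\int\psi^2)^{1/2}$. The best density decreases linearly to zero on $[0,3B]$, and has $\int\psi^2=4/(9B)$. With $R=1+\delta$, the buffer follows
\[
\frac{dB}{dt}=\delta-\sqrt{\frac{8K}{9B}},
\]
and the initial buffer must keep the solution positive until time $T$.

The main task is to show that no code does better. An arbitrary code has neither blocks nor lead times. In place of the buffer, we use the information that the receiver holds about the file, conditioned on the part already due. We measure it on a channel that is slightly worse just before the current deadline. The perturbation fades linearly with age, so it is mild enough that a reliable code must tolerate it. Its gradual removal can restore only a small fraction of the buffered information. Balancing these two effects gives the same differential equation.

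\section{System Model and QoE Metrics}

\emph{The packet channel.} The file $U=(U_0,\dots,U_{T-1})$ consists of independent uniform packets of $n$ bits. An encoder assigns to each file $u$ a measurable function $s\mapsto X(s,u)\in\{0,1\}^n$. The receiver observes $(s,X(s,U))$ at the points $s$ of a Poisson process $\Pi$ of rate $R$, independent of $U$. Playback starts at an integer time $D$. Thus $U_j$ must be estimated from the observations up to time $D+j$. An \emph{interruption} occurs if any of these estimates is missing or wrong.

Let $p_n(D)$ be the infimum of the interruption probability over all encoders and decoders. Shared randomness does not help, since it can be fixed at a favorable value. We consider large packets, and put
\[
p(D)=\limsup_{n\to\infty}p_n(D).
\]
Our converse proofs apply to every $n\geq\log_2T$.

\emph{Discrete memoryless channels.} A channel $W$ with finite alphabets and capacity $C>0$ is used once per unit time, without feedback. The playback rate is $r=C/R$ bits per unit time. The file has $\lceil rT\rceil$ independent uniform bits, and bit $j\geq0$ is due at time $D+j/r$. Here $p(D)$ is the minimum interruption probability. Let $Q^*$ be the capacity-achieving output distribution. We always assume that the \emph{dispersion}
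\[
\mathsf V=\min_{P}\sum_xP(x)\,\Var_{Y\sim W(\cdot|x)}\Big(\ln\frac{W(Y|x)}{Q^*(Y)}\Big)
\]
is positive, where the minimum is over the capacity-achieving input distributions.

In both models we study
\[
D^*(\epsilon)=\min\{D\geq0:p(D)<\epsilon\}.
\]
We measure information in \emph{playback units} of $n$ bits or $r$ bits, respectively, and write $\log$ for the logarithm to the corresponding base. Each channel then carries at most $R$ units per unit time.

To compare with \cite{PMSO}, let $A(t)$ count the arrivals up to time $t$. If feedback makes every packet useful, then playback continues as long as $D+A(t)-t$ is positive. This is the process studied there, with the waiting time in the role of the initial buffer.

\section{Optimal QoE Trade-offs}

\begin{definition}
A sequence of parameters $(R,T,\epsilon)$ is \emph{near-critical} if $\delta=R-1\geq0$ tends to zero, $T\to\infty$, $\ln(1/\epsilon)=o(T)$, and $\epsilon\leq\epsilon_0$ for a constant $\epsilon_0<1$. We write
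\[
\gamma=\max\{\delta,T^{-1/3}\},\qquad K=\ln\frac1{\epsilon\gamma}.
\]
For $k>0$, let $g_k(b)=\sqrt{8k/(9b)}$. Define $\hat D(k)$ as the unique $B>0$ such that $g_k(B)>\delta$ and
\begin{equation}\label{Dhat}
\int_0^B\frac{db}{g_k(b)-\delta}=T.
\end{equation}
\end{definition}

Equivalently, the solution of $b'=\delta-g_k(b)$ that starts at $\hat D(k)$ reaches zero at time $T$. All limits in this section are along a near-critical sequence, so $K\to\infty$ and $K=o(T)$. The symbol $\asymp$ denotes equality up to positive constant factors. We begin with two lemmas.

\begin{lemma}\label{scale}
Let $k$ be a fixed positive multiple of $K$, $B=\hat D(k)$ and $c=g_k(B)$. Then
\[
c\asymp\max\{\delta,(K/T)^{1/3}\},\qquad B\asymp K/c^2,\qquad \frac{2B}{3c}\leq T\leq\frac B{c-\delta}.
\]
In particular, $c\to0$, $\gamma=O(c)$ and $c=O(\gamma K^{1/3})$. If $\delta=0$, then $B=(2kT^2)^{1/3}$. If $T\delta^3/K\to\infty$, then $B\sim8k/(9\delta^2)$.
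\end{lemma}
\begin{proof}
The integrand in (\ref{Dhat}) lies between $1/g_k(b)$ and $1/(c-\delta)$. This gives the bounds on $T$, and the lower one is an equality if $\delta=0$. Substituting $B=8k/(9c^2)$ gives $c^3\geq16k/(27T)$ and $0<(c-\delta)^3\leq8k/(9T)$. The other claims follow.
\end{proof}

\begin{lemma}\label{alloc}
On the packet channel, divide the file into blocks of $\ell$ packets, padding the last one. Let $x_j\geq0$, $j=1,\dots,\lceil T/\ell\rceil$, be measurable functions with $\sum_jx_j\leq1$, such that $x_j$ vanishes outside $(0,D+(j-1)\ell]$. Then
\begin{equation}\label{chernoff}
p(D)\leq\sum_j\inf_{z\geq0}\exp\Big(z\ell-R\int(1-e^{-zx_j(s)})\,ds\Big).
\end{equation}
If $R\int x_j>\ell$, the $j$th term is at most $\exp\big(-(R\int x_j-\ell)^2/(2R\int x_j^2)\big)$.
\end{lemma}
\begin{proof}
For each block and each time cell of length $1/n$, draw $n$ independent uniform parity checks on the $n\ell$ bits of the block. The packet at time $s$ contains the first $\lfloor nx_j(s)\rfloor$ parities of block $j$ for the current cell, for every $j$.

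Condition on $\Pi$. For large $n$, its points in $(0,D+T]$ lie in distinct cells. If $\sum_{s\in\Pi}x_j(s)>\ell$, the number of parities received for block $j$ exceeds $n\ell$ by an amount that tends to infinity. They therefore have full rank with probability tending to one. By dominated convergence, and after fixing the parity checks,
\[
p(D)\leq\sum_j\pr\Big\{\sum_{s\in\Pi}x_j(s)\leq\ell\Big\}.
\]
The Chernoff bound gives (\ref{chernoff}). For the last claim, use $1-e^{-y}\geq y-y^2/2$ and optimize over $z$.
\end{proof}

\begin{theorem}\label{ach}
\emph{[Achievability]} Along every near-critical sequence:
\begin{description}
\item[(a)] For the packet channel, $D^*(\epsilon)\leq(1+o(1))\hat D(K)$.
\item[(b)] For a DMC, $D^*(\epsilon)=O(\hat D(K))$.
\end{description}
\end{theorem}
\begin{proof}
\emph{Part (a):} Write $g=g_K$, $B=\hat D(K)$ and $c=g(B)$. Let $b(t)$, $0\leq t\leq T$, solve $b'=\delta-g(b)$ with $b(0)=B$. Fix $0<\eta<1/20$, and put
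\[
\ell=\lceil\eta B\rceil,\qquad B_0=\lceil(1+8\eta)B\rceil,\qquad D=B_0+\ell,\qquad j_0=\lceil8/\eta\rceil.
\]
Give block $j$ the relative margin
\[
\mu_j=\begin{cases}
3\sqrt{K/\ell},&j\leq j_0,\\
(1-2\eta)c,&j>j_0\text{ and }\delta\geq(1-\eta)c\quad\text{(Case I)},\\
g\big(b((j-1)\ell)+\eta B\big),&j>j_0\text{ and }\delta<(1-\eta)c\quad\text{(Case II)},
\end{cases}
\]
and define $B_j=B_{j-1}-\ell(\mu_j-\delta)/R$. Uniformly in $j$, we have $\mu_j=O(c)$ and $|B_j-B_{j-1}|=o(\ell)$. Hence $(1+7\eta)B\leq B_j\leq2B$ for $j\leq j_0$. In Case I,
\begin{equation}\label{caseI}
B_j\geq(1+7\eta)B+(j-j_0)\eta c\ell/R\qquad(j\geq j_0).
\end{equation}
In Case II, for $j>j_0$ and $j\ell\leq T$,
\[
B_{j-1}-B_j\leq\ell\big[g(b((j-1)\ell))-\delta\big]\leq b((j-1)\ell)-b(j\ell),
\]
because $g(b(t))-\delta$ is positive and increasing. Therefore
\begin{equation}\label{caseII}
B_j\geq b(j\ell)+7\eta B\qquad(j\ell\leq T).
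\end{equation}
In both cases every $B_j$, including the last, is positive.

Let $\Lambda$ have density $\frac23(1-a/3)$ on $0\leq a\leq3$. Its mean is one, and the integral of its squared density is $4/9$. Define
\[
\Lambda_j=1+(\Lambda-1)\min\{1,j/j_0\},\qquad S_j=B_0+j\ell-\Lambda_jB_j,\qquad x_j(s)=\pr\{S_{j-1}<s\leq S_j\}.
\]
Then $S_0=0$ and $S_j\leq D+(j-1)\ell$. For $j\leq j_0$ we have $S_j-S_{j-1}\geq\ell-4B/j_0-o(\ell)>0$. For $j>j_0$ we have $S_j-S_{j-1}=(1+o(1))\ell$, uniformly. Thus the $x_j$ satisfy the hypotheses of Lemma \ref{alloc}. Moreover,
\[
R\int x_j=R\,\E[S_j-S_{j-1}]=\ell(1+\mu_j).
\]
The $j$th term of (\ref{chernoff}) is therefore at most $e^{-K_j}$, where $K_j=\ell^2\mu_j^2/(2R\int x_j^2)$.

For $j\leq j_0$, the bound $\int x_j^2\leq\int x_j$ gives $K_j\geq4K$ eventually. For $j>j_0$, the function $x_j$ is at most the convolution of the density of $S_{j-1}$ with the indicator of an interval of length $(1+o(1))\ell$. Young's inequality gives
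\[
\int x_j^2\leq(1+o(1))\frac{4\ell^2}{9B_{j-1}},\qquad\text{so}\qquad K_j\geq(1-o(1))\tfrac98\mu_j^2B_{j-1}.
\]
In Case I, (\ref{caseI}) and $(1-2\eta)^2(1+7\eta)>1+\eta$ give
\[
K_j\geq(1+\eta)K+(j-1-j_0)\eta^2c/2.
\]
In Case II, (\ref{caseII}) gives $K_j\geq(1-o(1))K(1+7\eta)/(1+\eta)\geq(1+\eta)K$. In that case there are only $O(1/c)$ blocks, since $T\leq B/(\eta c)$. In both cases,
\[
p(D)=O\big(e^{-(1+\eta)K}/c\big)=O\big(\epsilon e^{-\eta K}\gamma/c\big)=o(\epsilon).
\]
Since $D=(1+9\eta+o(1))B$ and $\eta$ is arbitrary, part (a) follows.

\emph{Part (b):} The random coding exponent is at least a constant times the squared gap to capacity \cite[Ch.~5]{Gallager}. Hence there is $\beta>0$ such that, for $0<\mu\leq1$, a block of $a$ units can be sent in $\lceil a(1+\mu)/R\rceil$ channel uses with error probability at most $e^{-\beta a\mu^2}$. We send blocks one after another, rounding their sizes up to whole bits.

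If $\delta\leq(K/T)^{1/3}$, take $\mu=(K/T)^{1/3}$ and blocks of size $a=2K/(\beta\mu^2)$. There are $O(1/\mu)$ blocks. All deadlines are met with $D=O(a+T\mu+1/\mu)=O(K/\mu^2)$. The total error probability is $O(e^{-2K}/\mu)=o(\epsilon)$.

Otherwise take $\mu=\delta/2$ and sizes $a_j=2K(1+\delta/4)^{j-1}/(\beta\mu^2)$. Block $j$ needs at most $(1-\delta/4)a_j$ channel uses. Since $a_j-\frac\delta4\sum_{i\leq j}a_i\leq a_1+O(1)$, all deadlines are met with $D=a_1+O(1)$. The total error probability is $O(e^{-2K}/\delta)=o(\epsilon)$. Lemma \ref{scale} completes the proof in both cases.
\end{proof}

The logarithm $K$ has two parts. The term $\ln(1/\epsilon)$ comes from the user's target. The term $\ln(1/\gamma)$ accounts for the number of separate occasions on which an interruption may occur. The converse must recover both, for codes in which any packet may depend on the entire file.

In the next three lemmas, the encoder is arbitrary, $U$ has an \emph{arbitrary} distribution, and $V$ is a function of $U$. For the packet channel, write $X_S=(X(s,U))_{s\in S}$. Let $Y^\rho$ be the observation on a bounded interval when arrivals have intensity $\rho(s)$. Then $I(U;Y^\rho|V)$ is the average of $H(X_S|V)$ over the arrival set $S$.

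\begin{lemma}\label{thin}
On the packet channel, if $\rho'\leq\alpha\rho$ for some $\alpha\geq1$, then
\[
I(U;Y^{\rho'}|V)\leq\alpha I(U;Y^\rho|V).
\]
\end{lemma}
\begin{proof}
This is a form of Han's inequality \cite{Han}. Condition on the arrivals $s_1,\dots,s_m$ at intensity $\rho'$. Form $S$ by keeping each independently with probability $1/\alpha$. The chain rule gives
\[
H(X_S|V)\geq\sum_{j:s_j\in S}H(X_{s_j}|X_{s_1},\dots,X_{s_{j-1}},V).
\]
The average of the right side is $H(X_{s_1},\dots,X_{s_m}|V)/\alpha$. Finally, $S$ is a Poisson process of intensity $\rho'/\alpha\leq\rho$, and additional arrivals cannot decrease the information.
\end{proof}

We now perturb both kinds of channel in a common way. Call each interval $(s-1,s]$ a slot. Given a family of channels $W_\theta$ for one slot, a \emph{profile} $\boldsymbol\theta=(\theta_1,\dots,\theta_t)$ uses $W_{\theta_s}$ in slot $s$. Denote the resulting output by $Y^{\boldsymbol\theta}$, or simply $Y$, and put
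\[
\imath_V=\log\frac{P(Y|U)}{P(Y|V)}.
\]
For the packet channel, these probabilities are conditional on the arrival times.

\begin{lemma}\label{perturb}
For the packet channel, and for each DMC of positive dispersion, there are channels $W_\theta$, $0\leq\theta\leq\bar\theta$, with $W_0$ the original channel, and constants $\bar\theta,\kappa,\sigma>0$, such that the following hold for $1\leq R\leq2$ and $t\geq2$.
\begin{description}
\item[(a)] One slot of $W_\theta$ carries at most $Re^{-\theta}$ units of information.
\item[(b)] If $h\geq0$ and $\theta'_s=(\theta_s-h)^+$ for all $s$, then $I(U;Y^{\boldsymbol\theta'}|V)\leq e^{\kappa h}I(U;Y^{\boldsymbol\theta}|V)$.
\item[(c)] For every input, $\ln(dW_\theta/dW_0)$ has mean at most $R\sigma\theta^2/2$ and variance $O(\theta^2)$ under $W_\theta$.
\item[(d)] For every profile, $\E\,\Var(\imath_V|U)\leq A\,(I(U;Y|V)+1)$. Here $A=O(\ln t)$ for a DMC. One can take $A=O(1)$ for a DMC with positive transition probabilities, and for the packet channel when $t\leq2^{n+1}$.
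\end{description}
The implied constants do not depend on the encoder, the distribution of $U$, or $n$. For the packet channel, $\kappa=\sigma=1$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Variance bounds for the information density are a known route to strong forms of Fano's inequality; see Polyanskiy and Verd\'u \cite{PV}. The usual bounds are proportional to the block length, which would be too large here. Part (d) replaces the block length by the conditional mutual information.

\begin{lemma}\label{fano}
Let $V'$ be a function of $U$ that determines $V$, and let $A$ be as in Lemma \ref{perturb}(d). Suppose that a decoder recovers $V'$ from $Y$ with error probability at most $f<1$ for every file in the support of $U$. Then
\[
H(V'|V,Y)\leq\frac{\log e}{1-f}+2\sqrt{\frac{fA\,(I(U;Y|V)+1)}{1-f}}.
\]
\end{lemma}
\begin{proof}
Let $Z=-\log P(V'|V,Y)\geq0$. Bayes' rule gives $Z=-\log P(V'|V)-\imath_V+\imath_{V'}$, where the first term is a function of $U$. Since $I(U;Y|V')\leq I(U;Y|V)$, Lemma \ref{perturb}(d) gives
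\[
\E\,\Var(Z|U)\leq4A\,(I(U;Y|V)+1).
\]
Let $\chi$ be the indicator of correct decoding and $\pi_u=\E[\chi|U=u]\geq1-f$. The Cauchy--Schwarz inequality for the conditional covariance gives
\[
\pi_u\E[Z|U=u]\leq\E[Z\chi|U=u]+\sqrt{\pi_u(1-\pi_u)\Var(Z|U=u)}.
\]
If $q$ is the posterior probability of the decoder's output given $(V,Y)$, then $\E[Z\chi]=\E[-q\log q]\leq\log e$. Divide the last display by $\pi_u$, average over $u$, and apply Jensen's inequality.
\end{proof}

\begin{theorem}\label{conv}
\emph{[Converse]} Along every near-critical sequence:
\begin{description}
\item[(a)] For the packet channel, $D^*(\epsilon)\geq(1-o(1))\hat D(K)$.
\item[(b)] For a DMC of positive dispersion, $D^*(\epsilon)\geq(1-o(1))\hat D(K/(\sigma\kappa))$, provided that $\epsilon\to0$ or that all transition probabilities are positive.
\end{description}
\end{theorem}
\begin{proof}
We prove both parts together. Put $k=K/(\sigma\kappa)$, $g=g_k$, $B=\hat D(k)$ and $c=g(B)$. Fix $0<\eta<1/5$. Suppose that, along a subsequence, there are codes with $D\leq(1-4\eta)B$ and interruption probability below $\epsilon$. For the packet channel we take $2^n\geq T$.

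We will choose a small constant $\xi>0$ depending only on $\eta$ and the channel. In terms written $O(\xi\,\cdot)$, the implied constant is independent of $\xi$. Other asymptotic estimates are for fixed $\xi$, and are uniform over blocks and files.

\emph{Step 1: Test profiles.} Let $b(t)$ solve $b'=\delta-g(b)$ with $b(0)=(1-\eta)B$. Let $\tau<T$ be the time at which it reaches $\eta B$. On $[0,\tau]$,
\[
\eta c/2\leq g(b)-\delta\leq c/\sqrt\eta,
\]
so $\tau\leq2B/(\eta c)$. Put
\[
\ell=\lceil\xi B\rceil,\qquad N=\lceil\xi^{-2}\rceil,\qquad F=\lfloor\tau/(N\ell)\rfloor=O(1/c),\qquad t_i=D+i\ell.
\]
Let $V_i$ be the first $i\ell$ packets, or the first $\lceil ri\ell\rceil$ bits. This part of the file is due by time $t_i$. Call $(t_{i-1},t_i]$ period $i$, and group the periods $1,\dots,FN$ into $F$ frames of $N$ periods each. Set $b_\nu=b((\nu-1)N\ell)$. During one frame, $b$ changes by $O(cB)=o(B)$. Hence
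\begin{equation}\label{bstep}
b_{\nu+1}-b_\nu=N\ell\,[\delta-g(b_\nu)+o(c)],\qquad b_{F+1}=\eta B+o(B).
\end{equation}

For frame $\nu$, define $m$, $\vartheta$ and $h$ by
\[
m=\lceil3\kappa b_\nu/\ell\rceil,\qquad \tfrac16R\sigma\vartheta^2\ell(m+2)=(1-\xi)K,\qquad h=\vartheta/m.
\]
We suppress their dependence on $\nu$. They satisfy
\begin{equation}\label{params}
\vartheta=\tfrac32g(b_\nu)(1+O(\xi)),\qquad m/N=O(\xi),\qquad \kappa hb_\nu\leq\vartheta\ell/3.
\end{equation}
In particular $\vartheta\to0$. If $i$ is the $a$th period of the frame, \emph{test $i$} is the profile that equals $h(m-a+a')^+$ on the $a'$th period of the frame, for $1\leq a'\leq\min\{a,N-m\}$, and equals zero at all other times. Thus each test is confined to its own frame, and the last test of a frame is identically zero.

Fix a file $u$. Let $L_i$ be the likelihood ratio of test $i$ with respect to the original channel, given $U=u$. By Lemma \ref{perturb}(c), under the test $\ln L_i$ has variance $O(K)$ and mean at most
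\[
\tfrac12R\sigma\ell h^2\sum_{j=1}^mj^2\leq\tfrac16R\sigma\vartheta^2\ell(m+2)=(1-\xi)K.
\]
Put $K'=(1-\xi/2)K$. By Chebyshev's inequality, the event $L_i>e^{K'}$ eventually has probability at most $K^{-1/2}$ under test $i$.

\emph{Step 2: A reliable code passes the tests in almost all frames.} Call $u$ \emph{reliable} if its conditional interruption probability on the original channel is at most $\epsilon'=\epsilon/\sqrt{\epsilon_0}$. By Markov's inequality, at least a fraction $1-\sqrt{\epsilon_0}$ of the files are reliable. Put
\[
f'=\epsilon^{1/8}+K^{-1/2},\qquad f=f'+K^{-1/2}.
\]
Then $\limsup f<1$ and $\epsilon'\leq\sqrt\epsilon\leq\epsilon_0^{1/4}f'^2$. Call a frame \emph{bad for $u$} if, under one of its tests, the conditional interruption probability exceeds $f$.

We bound the number $M$ of bad frames of a reliable file by a truncated second moment argument. Choose one such test in each bad frame, and let $\Sigma$ be the sum of $L_i\mathbf 1\{L_i\leq e^{K'}\}$ over the chosen tests. On the original channel, given $U=u$, these terms are independent, since there is no feedback and the frames are disjoint. Each has mean at most one. Therefore, conditionally on $U=u$,
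\[
\E[\Sigma^2]\leq M^2+Me^{K'},\qquad \E[\Sigma\,\mathbf 1\{\text{interruption}\}]\geq Mf'.
\]
The Cauchy--Schwarz inequality gives $M^2f'^2\leq\epsilon'(M^2+Me^{K'})$. Using $f'^2\geq1/K$ and Lemma \ref{scale}, we obtain
\begin{equation}\label{fewbad}
M\leq\frac{\epsilon'e^{K'}}{(1-\epsilon_0^{1/4})f'^2}=O\big(Ke^{-\xi K/2}/\gamma\big)=o(1/c).
\end{equation}

\emph{Step 3: A common set of bad frames.} There are $2^F$ sets of frames. Hence at least a fraction $(1-\sqrt{\epsilon_0})2^{-F}$ of all files are reliable and share the same set of bad frames. From now on, let $U$ be uniform on these files. This raises the probability of any prefix by at most the reciprocal of that fraction. Thus, for all $i\leq FN$,
\begin{equation}\label{deficit}
H(V_i)\geq i\ell-\Gamma,\qquad\text{where }\Gamma=O(F+1)=O(1/c)=o(B).
\end{equation}
Call the other frames good. Let $Y^{(i)}$ be the output up to time $t_i$ under test $i$ if $i$ is in a good frame. If $i=0$ or $i$ is in a bad frame, use the original channel instead. In either case, $V_i$ can be decoded from $Y^{(i)}$ with error probability at most $f$ for every remaining file.

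\emph{Step 4: The buffered information runs out.} Define
\[
J_i=I(U;Y^{(i)}|V_i),\qquad G_i=J_i+H(V_i)-i\ell,\qquad e_i=H(V_i|V_{i-1},Y^{(i)}).
\]
By (\ref{deficit}), $0\leq J_i\leq G_i+\Gamma$. The chain rule gives
\begin{equation}\label{chain}
G_i-G_{i-1}=I(U;Y^{(i)}|V_{i-1})-J_{i-1}-\ell+e_i.
\end{equation}
In a good frame, passing from $Y^{(i-1)}$ to $Y^{(i)}$ lowers every positive value of the old profile by $h$ and appends one period. Lemma \ref{perturb}(a),(b) gives
\begin{equation}\label{growth}
I(U;Y^{(i)}|V_{i-1})\leq e^{\kappa h}J_{i-1}+\ell Re^{-\vartheta_i},
\end{equation}
where $\vartheta_i=\vartheta$ in the first $N-m$ periods of the frame and $\vartheta_i=0$ in the others. In a bad frame, (\ref{growth}) holds with both $h$ and $\vartheta_i$ replaced by zero.

We prove by induction that
\begin{equation}\label{induction}
G_i\leq b(i\ell)-2\eta B,\qquad 0\leq i\leq FN.
\end{equation}
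Initially, $G_0\leq RD\leq b(0)-3\eta B+o(B)$. Suppose that (\ref{induction}) holds for all indices below $i$, and consider a period $j\leq i$ in frame $\nu$. Then $J_{j-1}\leq G_{j-1}+\Gamma\leq b_\nu$. By (\ref{growth}), $I(U;Y^{(j)}|V_{j-1})=O(B)$, so Lemma \ref{fano} gives
\[
e_j=O\big(1+\sqrt{fAB}\big).
\]
For the packet channel, $t_j\leq2T\leq2^{n+1}$, so $A=O(1)$. The same holds for a DMC with positive transition probabilities. In the remaining case, $\epsilon\to0$ gives $f\to0$, while $t_j=O(K/c^3)$ gives $A=O(K)$. Thus $fA=o(K)$ in every case, and
\[
e_j=o(\sqrt{KB})=o(c\ell).
\]
Also, (\ref{params}) gives $(e^{\kappa h}-1)J_{j-1}\leq(1+o(1))\vartheta\ell/3$. Summing (\ref{chain}) over a complete good frame and using (\ref{bstep}) and (\ref{params}), we find that $G$ increases by at most
\begin{align*}
N\ell\Big[\delta+\frac\vartheta3-\Big(1-\frac mN\Big)\vartheta+o(c)\Big]
&=N\ell\,[\delta-g(b_\nu)+O(\xi c)]\\
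&=b_{\nu+1}-b_\nu+O(\xi cN\ell).
\end{align*}
Over a bad frame or an incomplete frame, $G_j-b(j\ell)$ increases by at most $O(cB)$. By (\ref{fewbad}), all such frames together contribute $o(B)$. Consequently
\[
G_i\leq b(i\ell)-3\eta B+O(\xi c\tau)+o(B).
\]
Since $c\tau\leq2B/\eta$, a sufficiently small $\xi$ closes the induction.

At $i=FN$, (\ref{bstep}) and (\ref{induction}) give $G_i\leq-\eta B+o(B)$. This contradicts $G_i\geq-\Gamma=-o(B)$. Hence $D^*(\epsilon)>(1-4\eta)B$ eventually, for every small $\eta>0$.
\end{proof}

Theorems \ref{ach} and \ref{conv}, together with Lemma \ref{scale}, give the main result.

\begin{corollary}\label{main}
Along every near-critical sequence:
\begin{description}
\item[(a)] For the packet channel, $D^*(\epsilon)\sim\hat D(K)$. In particular,
\[
D^*(\epsilon)\sim\begin{cases}
\Big(2T^2\big(\ln\frac1\epsilon+\frac13\ln T\big)\Big)^{1/3},&\text{if }R=1,\\[6pt]
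\dfrac8{9\delta^2}\ln\dfrac1{\epsilon\delta},&\text{if }T\delta^3/K\to\infty.
\end{cases}
\]
\item[(b)] For a DMC of positive dispersion, if $\epsilon\to0$ or all transition probabilities are positive,
\[
D^*(\epsilon)\asymp\min\{(KT^2)^{1/3},\,K/\delta^2\}.
\]
\end{description}
\end{corollary}

For the packet channel at $R=1$, the leading term is the same for every fixed $\epsilon\in(0,1)$. The waiting time therefore has a sharp threshold. If it is a fixed fraction below $(\frac23T^2\ln T)^{1/3}$, every code is interrupted with probability tending to one. If it is a fixed fraction above, the interruption probability can be made to vanish.

We next fix $R>1$ and determine the exponent of $p(D)$ for the packet channel. Let
\[
\varphi(\rho)=\rho\ln(\rho/R)-\rho+R,\qquad 0<\rho\leq R.
\]
This is the relative entropy per unit time of arrivals at rate $\rho$ with respect to arrivals at rate $R$.

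\begin{definition}
Let $0<E<R$, and let $\lambda$ be a positive integrable function on $(0,\infty)$. For $t\geq1$, let $w_\lambda(t)$ be the solution $w>0$ of
\begin{equation}\label{water}
\int_0^t\varphi\big(\min\{R,\lambda(s)/w\}\big)\,ds=E.
\end{equation}
Call $E$ \emph{admissible} if
\[
\int_1^\infty w_\lambda(t)\,dt\leq\int_0^\infty\lambda(s)\,ds\qquad\text{for every such }\lambda.
\]
Let $E^*(R)$ be the supremum of the admissible values, or zero if there are none.
\end{definition}

The left side of (\ref{water}) rises continuously from $0$ to $Rt$ as $w$ increases, and it is strictly increasing where positive. Hence $w_\lambda(t)$ is well defined and nonincreasing in $t$. One may read $\lambda(s)$ as the price of transmission at time $s$, and $w_\lambda(t)$ as the cost of delivering one unit by time $t$ with exponent $E$.

\begin{theorem}\label{rel}
\emph{[Reliability function]} Consider the packet channel with fixed $R>1$. If $D\to\infty$, $T/D\to\infty$ and $\ln T=o(D)$, then
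\[
-\frac1D\ln p(D)\longrightarrow E^*(R).
\]
The exponent is attained by the codes of Lemma \ref{alloc}.
\end{theorem}
\begin{proof}
\emph{Achievability:} Fix an admissible $E$ and a positive integer $N$. Put $\ell=\lfloor D/(N+1)\rfloor$, $m=\lceil T/\ell\rceil$ and $\tau_i=1+i/N$. By a step function we mean one that is constant on each cell $((a-1)/N,a/N]$. Let $\mathcal C_i$ be the set of nonnegative step functions $x$, supported on $(0,\tau_i]$, such that
\[
\int x\rho\geq\frac1N\quad\text{for all step functions }0<\rho\leq R\text{ with }\int_0^{\tau_i}\varphi(\rho)\leq E.
\]
This set is closed and convex.

For every positive integrable step function $\lambda$, there is $x\in\mathcal C_i$ with $\int\lambda x=w_\lambda(\tau_i)/N$. To see this, let $\rho^*=\min\{R,\lambda/w_\lambda(\tau_i)\}$. On $(0,\tau_i]$, take $x$ proportional to $\ln(R/\rho^*)$, normalized so that $\int x\rho^*=1/N$. Convexity gives
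\[
(\rho-\rho^*)\ln(R/\rho^*)\geq\varphi(\rho^*)-\varphi(\rho).
\]
Integrating shows that $x\in\mathcal C_i$. Also $\lambda=w_\lambda(\tau_i)\rho^*$ wherever $x>0$, which gives the stated value of $\int\lambda x$.

We claim that there are $x_i\in\mathcal C_i$, $i=1,\dots,m$, with $\sum_ix_i\leq1$. Otherwise, by compactness, there is $\zeta>0$ such that no choice has $\sum_ix_i<1+2\zeta$ on all cells. Finite-dimensional separation gives a nonzero step function $\lambda\geq0$ on $(0,\tau_m]$ such that $\int\lambda\sum_ix_i\geq(1+2\zeta)\int\lambda$ for every choice. Add to $\lambda$ a small integrable step function that is positive on $(0,\infty)$. Since $x_i\geq0$, the inequality persists with $1+\zeta$ in place of $1+2\zeta$. The choice constructed above then gives
\[
(1+\zeta)\int\lambda\leq\frac1N\sum_{i=1}^mw_\lambda(\tau_i)\leq\int_1^\infty w_\lambda,
\]
contrary to admissibility. This proves the claim.

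For each $i$, let $\rho_z=Re^{-zx_i}$. Since $\int x_i\rho_z\to0$ as $z\to\infty$, the definition of $\mathcal C_i$ shows that $\int\varphi(\rho_z)$ eventually exceeds $E$. Choose $z$ at which it equals $E$. Then
\[
R\int(1-e^{-zx_i})=\int\varphi(\rho_z)+z\int x_i\rho_z\geq E+z/N.
\]
Apply Lemma \ref{alloc} to the functions $x_i(s/(N\ell))$. They meet the deadlines, because $(N+i)\ell\leq D+(i-1)\ell$. We obtain $p(D)\leq me^{-N\ell E}$. Since $\ln m=o(D)$, the lower limit of $-D^{-1}\ln p(D)$ is at least $EN/(N+1)$. Now let $N\to\infty$.

\emph{Converse:} The event that no packet arrives by time $D$ shows that $p(D)\geq e^{-RD}$. It remains to show that the upper limit is at most $E$ whenever $E\in(0,R)$ is not admissible. For such an $E$, the monotonicity of $w_\lambda$ lets us choose $\lambda$ and fixed integers $N,m$ with
\begin{equation}\label{violate}
\frac1N\sum_{i=1}^mw_i>\int\lambda,\qquad w_i=w_\lambda(1+i/N).
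\end{equation}
Suppose that, for some $E'>E$ and infinitely many $D$, a code has interruption probability at most $e^{-E'D}$. Put $\ell=\lceil D/N\rceil$, $L=N\ell$ and $t_i=L+i\ell$. For large $D$ we have $m\ell\leq T$. The first $i\ell$ packets, denoted by $V_i$, are due by time $t_i$.

Let $Y^{(i)}$ be the observation on $(0,t_i]$ at intensity $\rho_i(s)=\min\{R,\lambda(s/L)/w_i\}$. Under this intensity, the log-likelihood ratio with respect to rate $R$ has mean $LE$ and variance $\int\rho_i\ln^2(\rho_i/R)=O(L)$. Hence the probability of decoding $V_i$ wrongly from $Y^{(i)}$ is at most
\[
e^{L(E+E')/2}e^{-E'D}+O(1/L)=o(1).
\]
With $J_i=I(U;Y^{(i)}|V_i)$, the ordinary Fano inequality gives
\[
J_i\leq I(U;Y^{(i)}|V_{i-1})-(1-o(1))\ell,
\]
uniformly in $n$. For $i\geq2$, we have $\rho_i\leq(w_{i-1}/w_i)\rho_{i-1}$ on $(0,t_{i-1}]$. Lemma \ref{thin} and the bound of one unit per new arrival therefore give
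\[
w_iJ_i\leq w_{i-1}J_{i-1}+\int_{t_{i-1}}^{t_i}\lambda(s/L)\,ds-(1-o(1))\ell w_i.
\]
For $i=1$, the same holds without the first term on the right and with the integral starting at zero. Summing gives
\[
0\leq w_mJ_m\leq L\int\lambda-(1-o(1))\ell\sum_{i=1}^mw_i,
\]
which contradicts (\ref{violate}).
\end{proof}

\begin{corollary}
As $R\downarrow1$, we have $E^*(R)\sim\frac98(R-1)^2$.
\end{corollary}
\begin{proof}
Fix $a>0$. Consider any sequence with $\delta\downarrow0$ and $D\geq\delta^{-4}$, and put $T=D^2$ and $\epsilon=e^{-a\delta^2D}$. It is near-critical, with $K\sim a\delta^2D$ and $T\delta^3/K\to\infty$. Corollary \ref{main} gives $D^*(\epsilon)\sim8aD/9$. Hence, for all small $\delta$ and all $D\geq\delta^{-4}$, we have $p(D)<e^{-a\delta^2D}$ if $a<9/8$, and $p(D)\geq e^{-a\delta^2D}$ if $a>9/8$. Let $D\to\infty$ and apply Theorem \ref{rel}.
\end{proof}

The sphere-packing exponent of the packet channel at the playback rate is $\varphi(1)=R-1-\ln R\sim\frac12\delta^2$. Coding over the stored file exceeds it by a factor that tends to $9/4$. With feedback the exponent is $\bar r(R)\sim2\delta$, which is of a different order.

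\section{Numerical Results}

The following figures evaluate the leading terms in Corollary \ref{main}(a) at $\epsilon=10^{-2}$. They indicate the scale of the effect and are not finite-length guarantees. For $R=1$ and $T=10^6$, the leading term is about $2.6\times10^4$ packet times. The upper bound of \cite{PMSO} with feedback is about $3.0\times10^3$. For $R=1.05$ and a long file, the leading term is about $2.7\times10^3$, while the bound with feedback is below $50$.

\section{Conclusions}

For a stored file streamed near capacity, feedback changes the order of the initial waiting time, and no code can make up for its absence. With large packets arriving at the playback rate and a fixed interruption probability, the square-root law becomes $(\frac23T^2\ln T)^{1/3}$. Slightly above that rate, the interruption exponent is quadratic in the surplus instead of linear. Both limits are attained by coding each block separately and spreading it over time. The same orders hold on DMCs of positive dispersion under the conditions of Corollary \ref{main}(b).

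We have not determined the leading constant for a general DMC, or a closed form for $E^*(R)$. It would also be useful to know how many acknowledgements are needed to recover the square-root law.

\appendix

\noindent\textbf{Proof of Lemma \ref{perturb}}:

\emph{Case I (packet channel).} Let $W_\theta$ have arrival rate $Re^{-\theta}$. Part (a) holds because each arrival carries at most one unit. Part (b) is Lemma \ref{thin} with $\alpha=e^h$. The log-likelihood ratio in (c) has mean $R(1-e^{-\theta}-\theta e^{-\theta})\leq R\theta^2/2$ and variance $R\theta^2e^{-\theta}$.

For (d), we use two facts about a Poisson process $\Pi$ of intensity $\rho$ \cite{LP}. For bounded measurable $\Phi$ and nonnegative measurable $\Psi$, the Poincar\'e inequality and the Mecke equation state that
\begin{align*}
\Var\,\Phi(\Pi)&\leq\E\int\big(\Phi(\Pi\cup\{s\})-\Phi(\Pi)\big)^2\rho(s)\,ds,\\
\E\int\Psi(s,\Pi)\rho(s)\,ds&=\E\sum_{s\in\Pi}\Psi(s,\Pi\setminus\{s\}).
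\end{align*}
Given $U$, the variable $\imath_V=-\log P(X_\Pi|V)$ is a bounded function of $\Pi$. Adding the point $s$ increases it by $Z_s=-\log P(X_s|X_\Pi,V)$. Put $q=2^n$, which is the base of the logarithm. There are $q$ possible packets, and $z^2q^{-z}$ decreases for $z\geq3$. Splitting at $Z_s=3$ therefore gives, for each fixed arrival set,
\[
\E[Z_s^2]\leq3H(X_s|X_\Pi,V)+9q^{-2}.
\]
It follows that
\[
\E\,\Var(\imath_V|U)\leq3\,\E\sum_{s\in\Pi}H(X_s|X_{\Pi\setminus\{s\}},V)+9Rtq^{-2}\leq3I(U;Y|V)+9Rtq^{-2},
\]
where the last step uses the chain rule. This proves (d) for $t\leq2q$.

\emph{Case II (DMC).} We work in nats, which changes only the constants in (d). Merge identical rows of $W$ and discard outputs that never occur. Then $Q^*$ is positive. Write $j(x,y)=\ln(W(y|x)/Q^*(y))$ on the support of $W$, and let $\bar j(x)$ be its mean under $W(\cdot|x)$. Define
\[
W_\theta=W+\theta\Delta,\qquad \Delta(y|x)=-\frac{2C}{\mathsf V}\,W(y|x)\big(j(x,y)-\bar j(x)\big),
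\]
with $\Delta=0$ off the support of $W$. The rows of $\Delta$ sum to zero, and $|\Delta|\leq aW$ for a constant $a$. For small $\bar\theta$, each $W_\theta$ is a channel with the same support as $W$, and $W_\theta\geq W/2$. Its rows are at total variation distance at least some constant $d>0$ from one another.

Part (c) follows because the relative entropy is at most the $\chi^2$-divergence, which is at most $a^2\theta^2$, and because $|\ln(W_\theta/W)|=O(\theta)$.

For an input distribution $P$, put $Q=PW_\theta$ and $\omega(x,y)=W_\theta(y|x)/Q(y)$. Then
\begin{equation}\label{deriv}
\partial_\theta I(P,W_\theta)=\sum_{x,y}P(x)\Delta(y|x)\ln\omega(x,y).
\end{equation}
Terms with $P(x)W(y|x)=0$ are zero. This expression is continuous in $(P,\theta)$, because $W_\theta(y|x)\leq\omega(x,y)\leq1/P(x)$. At $\theta=0$ it is at most $-2C$ for every capacity-achieving $P$. As $\theta\to0$, the maximizers $P_\theta$ of $I(\cdot,W_\theta)$ approach the set of such distributions. After decreasing $\bar\theta$, we thus have
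\[
I(P_\theta,W_\theta)\leq I(P_\theta,W)-C\theta\leq Ce^{-\theta}.
\]
This is (a).

For (b), let $d_x$ be the total variation distance between $W_\theta(\cdot|x)$ and $Q$, and let $x_0$ minimize it. Then $d_x\geq d/2$ for $x\neq x_0$, and $d_{x_0}\leq1-P(x_0)$. Pinsker's inequality $I(P,W_\theta)\geq2\sum_xP(x)d_x^2$ gives
\[
\sum_xP(x)d_x\leq2(1-P(x_0))\leq4d^{-2}I(P,W_\theta).
\]
Under the joint law $P(x)W_\theta(y|x)$, the inequality $\ln y\leq y-1$ gives $\E[(-\ln\omega)^+]\leq\sum_xP(x)d_x$. By (\ref{deriv}),
\begin{equation}\label{single}
|\partial_\theta I(P,W_\theta)|\leq2a\,\E|\ln\omega|\leq\kappa I(P,W_\theta),\qquad\kappa=2a(1+8d^{-2}).
\end{equation}
Let $X_s$ and $Y_s$ be the input and output in slot $s$, and let $Y_{-s}$ denote all other outputs. The outputs are independent given $U$, and conditioning reduces entropy. Hence
\begin{equation}\label{loo}
\sum_sI(X_s;Y_s|V,Y_{-s})\leq I(U;Y|V).
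\end{equation}
Moreover, $I(U;Y|V)=I(U;Y_{-s}|V)+I(X_s;Y_s|V,Y_{-s})$, and the law of $(U,Y_{-s})$ does not depend on $\theta_s$. Apply (\ref{single}) to the posterior of $X_s$ given $(V,Y_{-s})$, and use (\ref{loo}). This gives
\[
\sum_s|\partial_{\theta_s}I(U;Y|V)|\leq\kappa I(U;Y|V).
\]
Gronwall's inequality along the segment from $\boldsymbol\theta$ to $\boldsymbol\theta'$ proves (b).

For (d), we use the Efron--Stein inequality \cite{BLM}. It states that a function $\Phi$ of independent variables satisfies $\Var\,\Phi\leq\sum_s\E(\Phi-\Phi_s)^2$ whenever $\Phi_s$ does not depend on the $s$th variable. Apply it given $U$, with $\Phi=\imath_V$ and $\Phi_s=\ln(P(Y_{-s}|U)/P(Y_{-s}|V))$. The difference $\Phi-\Phi_s$ is $\ln\omega(X_s,Y_s)$, computed for the posterior $P$ of $X_s$ given $(V,Y_{-s})$.

To bound its second moment, note that
\[
\omega\ln^2\omega\leq\big(2+(\ln\omega)^+\big)(\omega\ln\omega-\omega+1).
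\]
For $\omega=e^{-y}\leq1$ this reduces to $e^y\geq1+y+y^2/2$. For $\omega=e^y\geq1$ it reduces to $(2+y)e^{-y}\geq2-y$. Fix $M\geq e^2$, and integrate the inequality against $P(x)Q(y)$ on the set $\omega\leq M$. On its complement use $P(x)\leq1/\omega(x,y)$. With $\mathcal X$ the input alphabet, we obtain
\[
\E\ln^2\omega\leq(2+\ln M)I(P,W_\theta)+|\mathcal X|\frac{\ln^2M}{M}.
\]
Take $M=8t^2$, sum over $s$, and use (\ref{loo}). This gives (d) with $A=O(\ln t)$. If all transition probabilities are positive, then $\omega\leq2/\min_{x,y}W(y|x)$. A constant $M$ then makes the complement empty, so $A=O(1)$. \hfill$\square$

\end{document}
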